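# Training swap-test neural networks from a few copies of each example

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum neural network learns from labelled quantum states, and measuring a state uses it up. Training procedures usually assume that every example can be prepared as often as desired. In this work we determine how many copies of each example are really needed. For a swap-test neuron with margin $\gamma$ there is a threshold at $\Theta(\gamma^{-1/2})$ copies, although evaluating the neuron once takes order $\gamma^{-2}$. Below the threshold, no number of examples and no measurement suffices. With $k$ copies above it, the optimal number of examples is $\exp\Theta((k\gamma^2)^{-1/3})$, up to factors polynomial in $1/\gamma$. For networks of any depth with a bounded first layer, the threshold is $\Theta(\gamma^{-1})$ and the number of examples is $\exp\Theta((k\gamma^2)^{-1})$. Access to preparation circuits changes neither threshold. The upper bounds hold for entangled weights and arbitrary data distributions. They do not depend on the number of qubits, because the learned weights are kept as quantum states.

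## I. Introduction

The perceptron [1] comes with a guarantee. If labelled vectors are separated with margin $\gamma$, the number of examples needed to learn them depends on $\gamma$ and the desired error, but not on the dimension or the distribution [2]. This presupposes that the learner can read its examples.

Quantum neural networks replace the vectors by quantum states [3]. Zhao *et al.* [4], building on Shao [5], proposed a network whose inputs and weights are states and whose neurons compute overlaps by swap test and phase estimation. Their purpose was to learn from labelled states without tomography. Their training procedure, like variational and kernel methods [6], prepares each training state again whenever it is needed. States delivered by an experiment may not be available on these terms. Evaluating a neuron with margin $\gamma$ takes order $\gamma^{-2}$ copies of the input, or order $\gamma^{-1}$ calls to a circuit preparing it. One might expect training to need at least as much of every example.

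Banchi *et al.* [7] formulated quantum learning with separate budgets for the examples and for the copies of each. Recently, Pérez-Guijarro [8] studied when sufficiently many copies restore the classical sample complexity, and found classes of finite VC dimension for which no number of copies does. Classical relatives of the problem are learning from a few attributes of each example [9] and from a random, unbounded number of noisy copies [10]. To our knowledge, neither the necessary number of copies nor its trade-off with the number of examples was known, even for one neuron.

We determine both. Suppose each of $N$ examples can be used $k$ times, and fix the error. Up to constant factors, and additive terms $O(\log(1/\gamma))$ in the last column, the answer is as follows.

| Model | Access to an example | Least possible $k$ | Least possible $\ln N$ |
|---|---|---|---|
| neuron | copies | $\gamma^{-1/2}$ | $(k\gamma^2)^{-1/3}$ |
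| neuron | circuit calls | $\gamma^{-1/2}$ | $(k\gamma)^{-1}$ |
| network | copies | $\gamma^{-1}$ | $(k\gamma^2)^{-1}$ |

The lower bounds allow arbitrary joint operations on all the data. The hard instance for networks is a variant of the checkerboard of Ref. [4].

Several of our tools come from elsewhere. Chebyshev polynomials were applied to margins by Klivans and Servedio [11]. The lower bounds combine moment matching [12] with the polynomial method [13]. The exponent $1/3$ arises for a similar reason in population recovery [14]. Independence of the dimension rests on quantum principal component analysis [15] and random purification [16].

Section II explains how polynomials of an overlap are estimated. Section III treats the neuron and Section IV the network. Section V gives the training process, and Section VI concludes. The remaining proofs are in Appendices A–D.

**Notation.** The letter $x$ denotes an $n$-qubit density matrix. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Throughout, $0<\gamma\le1/16$, $0<\epsilon\le1/64$ and $L=\ln(1/\epsilon)$. The letter $C$ denotes an absolute constant that may change from line to line, and $T_j$ is the Chebyshev polynomial. We use Bernstein's bound: if a polynomial $P$ of degree $K$ is bounded by 1 on $[-1,1]$, then for complex $z=\cos\theta$,
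$$|P(z)|\le\max_\pm\big|z\pm\sqrt{z^2-1}\big|^K=e^{K|\mathrm{Im}\,\theta|}.\tag{1}$$

## II. Polynomials of an overlap and their estimation

In the *copy model*, an example consists of a label and $k$ copies of a state $x$. In the *circuit model*, which is that of Ref. [4], it consists of a label and a unitary $U_x$ preparing $x$ or a purification of $x$. The learner's circuit may then contain at most $k$ controlled gates $U_x^{\pm1}$ for each example. One call produces one copy.

Let $A$ be Hermitian with $\|A\|\le1$, and put $a=\mathrm{tr}(Ax)$. The measurement $(I\pm A)/2$ returns a sign with mean $a$. For $A=|w\rangle\langle w|$, this sign has the law of the swap test.

**Lemma 1.** Let $P$ be a real polynomial of degree at most $K$, bounded by 1 on $[-1,1]$. Then $P(a)$ has an unbiased estimator of absolute value at most

(a) $(k+1)e^{K^2/k}$, using $k\ge2K$ copies;

(b) $2K+1$, using $2K+1$ calls.

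Part (a) is essentially the bound on Bernstein coefficients of Vinayak *et al.* [17]. Appendix A gives a short proof of both parts.

We also use shadow tomography [18]. Given $M$ observables of norm at most 1 in dimension $D$, it estimates all their expectations within $\eta$, with probability $1-\eta$, from $\mathrm{poly}(\log M,\log D,1/\eta)$ copies. In the copy model, each example $(x,y)$ is one copy of the state
$$\Sigma=\mathbb E\big[\,|y\rangle\langle y|\otimes x^{\otimes k}\big].\tag{2}$$

## III. Learning the quantum neuron

### A. Definition of the learning problem

**Definition 1.** A distribution of pairs $(x,y)$, with $y=\pm1$, is *realized by a neuron with margin $\gamma$* if there are a unit vector $w$ and $\tau\in[0,1]$ such that, almost surely,
$$y\big(\langle w|x|w\rangle-\tau\big)\ge\gamma .$$

The weight $w$ may be entangled. A learner receives $N$ independent examples from an unknown distribution of this kind, and may keep a quantum memory. It is then given a fresh state from the same distribution and predicts its label. Its *risk* is the overall probability of a wrong prediction. Let $N^*$ be the least $N$ for which some learner has risk at most $\epsilon$ on every such distribution.

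Our lower bounds hold even when the learner is given an exact description of the fresh state. The learners in Theorems 1 and 2 use only $\mathrm{poly}(L/\gamma)$ copies of it.

### B. The number of copies and the number of examples

**Theorem 1.** Put
$$\Lambda=\Big(\frac{L^4}{k\gamma^2}\Big)^{1/3}\ \text{in the copy model},\qquad \Lambda=\frac{L^2}{k\gamma}\ \text{in the circuit model}.$$
For every $n\ge1$ and in both models, the following hold.

(a) If $k\le L/(50\sqrt\gamma)$, then $N^*=\infty$.

(b) If $k\ge CL/\sqrt\gamma$, then
$$\epsilon^{C}e^{\Lambda/C}\le N^*\le(\gamma\epsilon)^{-C}e^{C\Lambda}.$$
The upper bound is attained with $(n/\gamma\epsilon)^Ce^{C\Lambda}$ gates and $O(L/\gamma^2)$ copies of the fresh state.

In particular, for fixed $\epsilon$, polynomially many examples suffice precisely when $k=\Omega(\gamma^{-2}/\log^3(1/\gamma))$ in the copy model. In the circuit model the condition is $k=\Omega(\gamma^{-1}/\log(1/\gamma))$.

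The upper bound is proved in Section V and the lower bounds in Appendix C. Training can be cheaper than evaluation because a loss function need not be small, or even of moderate size, on misclassified examples. This freedom lowers its degree from $1/\gamma$ to $1/\sqrt\gamma$.

**Lemma 2.** There is an absolute constant $C_0$ with the following property. For every integer $K\ge C_0L/\sqrt\gamma$, some polynomial $\ell$ of degree at most $K$ is nonnegative, nonincreasing and convex on $[-1,1]$, and satisfies
$$\ell(\gamma/2)=1,\qquad \ell(\gamma)\le\epsilon/5,\qquad \ell(1)=0,$$
$$\max_{[-1,1]}|\ell'|\le B:=\gamma^{-2}\exp\Big[C\Big(L+\frac{L^2}{K\gamma}\Big)\Big].$$

The neuron of Ref. [4] uses $\mathrm{Re}\langle x|w\rangle$ for a pure input, with the phase fixed by $U_x$. One controlled call prepares $|\phi\rangle=(|0,0\rangle+|1,x\rangle)/\sqrt2$, and
$$\mathrm{Re}\langle x|w\rangle=|\langle w_+|\phi\rangle|^2-|\langle w_-|\phi\rangle|^2,\qquad |w_\pm\rangle=\frac{|0,0\rangle\pm|1,w\rangle}{\sqrt2}.\tag{3}$$
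Section V applies unchanged to half of this difference. Appendix C applies with $U_x=R_Y(2\theta)$ and $w=|0\rangle$. So, up to constants, the circuit part of Theorem 1 also holds for that neuron.

## IV. Learning the quantum neural network

The later layers of a network see the input only through its first layer. We can therefore treat all depths and activation functions together.

**Definition 2.** A distribution is *realized by a network with $p$ first-layer neurons and margin $\gamma$* if there are unit vectors $w_1,\dots,w_p$ and sets $S_+,S_-\subset[0,1]^p$ at $\ell_\infty$ distance at least $2\gamma$ such that, almost surely,
$$a(x):=\big(\langle w_1|x|w_1\rangle,\dots,\langle w_p|x|w_p\rangle\big)\in S_y .$$

The weights and the sets are unknown to the learner. Any continuous function of $a(x)$ that separates the labels with a positive gap gives such sets. By Eq. (3) and its analogue for the imaginary part, this covers the networks of Ref. [4], with four overlaps for each first-layer neuron. Define $N^*$ as before.

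**Theorem 2.** Let $p\ge3$, $n\ge2$ and $\Lambda'=L^2/(k\gamma^2)$. There is a constant $C_p$, depending only on $p$, for which the following hold.

(a) If $k\le L/(256\gamma)$, then $N^*=\infty$ in both models.

(b) If $k\ge C_pL/\gamma$, then in the copy model
$$\epsilon^{C}e^{\Lambda'/C}\le N^*\le(\gamma\epsilon)^{-C_p}e^{C_p\Lambda'}.$$
For fixed $p,\gamma,\epsilon$, the learner uses $\mathrm{poly}(n)$ gates.

The proof is in Appendices C and D. Since a call produces a copy, the threshold is $\Theta(L/\gamma)$ in both models.

**Example.** Take the inputs $R_Y(\theta_1)|0\rangle\otimes R_Y(\theta_2)|0\rangle$, labelled by the checkerboard
$$y=\mathrm{sign}\big[(\cos\theta_1-u_1)(\cos\theta_2-u_2)\big]$$
with unknown centre $(u_1,u_2)$. Three neurons with the product weights $|00\rangle,|01\rangle,|10\rangle$ determine both cosines, and this family already forces the lower bounds of Theorem 2. Near the centre, each class approaches from two opposite sides. Near the boundary of a single neuron, each class approaches from one side only. This accounts for the different thresholds.

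When the labels are arbitrary, polynomial approximation is necessary as well as sufficient, for every class of models. Let $\mathcal X$ be a compact set of states. Let $\mathcal F$ be a finite set of continuous functions $\mathcal X\to[-1,1]$, closed under negation. A function $f$ predicts $+1$ with probability $(1+f(x))/2$. The *excess risk* of a learner is its risk minus the least risk in $\mathcal F$. For $b\ge1$, define
$$e_k(b)=\max_{f\in\mathcal F}\ \min_{O=O^\dagger,\ \|O\|\le b}\ \max_{x\in\mathcal X}\big|f(x)-\mathrm{tr}(Ox^{\otimes k})\big| .$$

**Theorem 3.** Consider the copy model, with a description of the fresh state given. Then $\mathrm{poly}(b,nk,\log|\mathcal F|,1/\eta)$ examples achieve excess risk at most $e_k(b)+\eta$ on every distribution. Conversely, every learner with $N$ examples has excess risk at least $\frac12(e_k(b)-N/b)$ on some distribution.

The proof in Appendix D is a duality argument of the kind used for statistical queries in Ref. [19]. As an illustration, a function that rises from $-1$ to $1$ across a margin $\gamma$ has approximate degree $\Omega(1/\gamma)$. Thus the lower threshold $\gamma^{-1/2}$ of Theorem 1 depends on the labels being consistent with a neuron.

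## V. Training process

We now prove the upper bound in Theorem 1. First we need coordinates for the relevant weights, although we cannot afford to describe those weights classically. The next lemma supplies them and is proved in Appendix B.

**Lemma 3.** Let $x$ be a random state with mean $\rho$. Let $\zeta,\delta\in(0,1/2)$ and $Q\ge1$. There are a power of two $r=O(\zeta^{-2})$ and a random unitary $V$, which with ancillas and a partial trace defines a channel $\mathcal E$ from $n$ qubits to $\mathbb C^r$, with two properties.

(i) For every realization of $V$ and every unit vector $w$, some $\tilde w\in\mathbb C^r$ with $\|\tilde w\|\le1$ satisfies
$$\mathbb E_x\big|\langle\tilde w|\mathcal E(x)|\tilde w\rangle-\langle w|x|w\rangle\big|\le4\zeta .$$

(ii) From $\mathrm{poly}(Q/\zeta\delta)$ copies of $\rho$, one can prepare a quantum memory that simulates any computation with at most $Q$ controlled gates $V^{\pm1}$. All these gates use the same realization of $V$, and the error in trace distance is at most $\delta$. The overhead is $\mathrm{poly}(n,Q/\zeta\delta)$ gates.

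Put $\eta=\epsilon/5$. By ignoring surplus copies or calls, we may assume $k\le CL/\gamma^2$. At that value $\Lambda\le L$, so the claimed bound is unaffected. Apply Lemma 2 with
$$K=\big\lceil(kL^2/\gamma)^{1/3}\big\rceil\ \text{(copies)},\qquad K=\lfloor k/2\rfloor-1\ \text{(circuits)}.$$
If the constant in Theorem 1(b) is large enough, then $K\ge C_0L/\sqrt\gamma$ and $2K+1\le k-1$. In both models $L^2/(K\gamma)\le3\Lambda$. In the copy model we also have $K^2/(k-1)\le8\Lambda$.

**Step 1. Preparation of the weights.** Take one copy from each example in a first batch. These are independent copies of $\rho=\mathbb Ex$. Apply Lemma 3 with $\zeta=\eta/(4B)$ and $\delta=\eta$, where $Q$ counts the uses of $V$ in the next two steps. We analyse those steps with an ideal $V$, which changes the risk by at most $\eta$.

For Hermitian $r\times r$ matrices with $\|A\|\le1$, put
$$\mathcal L(A)=\mathbb E\,\ell\big(y\,\mathrm{tr}[A\,\mathcal E(x)]\big).$$
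This function is convex. Property (i) and Lemma 2 give
$$\mathcal L\big(|\tilde w\rangle\langle\tilde w|-\tau I\big)\le\eta+4\zeta B=2\eta .$$

**Step 2. Iteration.** Start at $A=0$ and use one new example for each iteration. Measure a uniformly random Pauli operator $\sigma$ on one copy of $\mathcal E(x)$, obtaining a sign $o$. Then $\hat x=r\,o\,\sigma$ has mean $\mathcal E(x)$, and $\|\hat x\|_2=r^{3/2}$.

Use the remaining $k-1$ copies or calls, with Lemma 1, to estimate $y\,\ell'(y\,\mathrm{tr}[A\,\mathcal E(x)])$. In the circuit model, $VU_x$ prepares a purification of $\mathcal E(x)$. In either model the estimate is bounded by $\hat B=kBe^{8\Lambda}$.

Given the example, the two estimates are independent. Their product is therefore an unbiased estimate of $\nabla\mathcal L(A)$, with Hilbert–Schmidt norm at most $G=r^{3/2}\hat B$. Run projected stochastic gradient descent for $T$ iterations with step $\sqrt r/(G\sqrt T)$. Since the feasible set has Hilbert–Schmidt radius $\sqrt r$, the average iterate satisfies [20]
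$$\mathbb E\,\mathcal L(\bar A)\le\min\mathcal L+G\sqrt{r/T}.$$
Taking $T=\lceil r^4\hat B^2/\eta^2\rceil$ gives $\mathbb E\,\mathcal L(\bar A)\le3\eta$.

**Step 3. Prediction.** Measure $(I\pm\bar A)/2$ on $\lceil8\gamma^{-2}\ln(1/\eta)\rceil$ compressed copies of the fresh state, and return the majority. Because $\ell\ge1$ on $[-1,\gamma/2]$, we have $y\,\mathrm{tr}[\bar A\,\mathcal E(x)]>\gamma/2$ except with probability $3\eta$. In that case Hoeffding's inequality bounds the probability of a wrong majority by $\eta$.

The total risk is at most $5\eta=\epsilon$. Each of $B,\hat B,r,T$ and $Q=O(Tk+L/\gamma^2)$ is at most $(\gamma\epsilon)^{-C}e^{C\Lambda}$. Lemma 3 gives a bound of the same form for the first batch, and gives the gate count. ∎

The same loss trains other quantum classifiers. Suppose one of $M$ known observables with $\|A\|\le1$ satisfies $y\,\mathrm{tr}(Ax)\ge\gamma$ almost surely. The list may, for instance, be a discretized family of variational circuits. By Lemma 1(a), each loss $\mathbb E\,\ell(y\,\mathrm{tr}Ax)$ is the expectation in $\Sigma$ of an observable of norm $O(\hat B)$. Shadow tomography then finds one with loss $O(\epsilon)$. Hence $k\ge CL/\sqrt\gamma$ copies of each of $(n\log(2M)/\gamma\epsilon)^Ce^{C\Lambda}$ examples suffice.

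The quantum memory in Theorem 1 cannot be dispensed with in the copy model. Let the two classes be independent Haar-random states, and suppose all training data are measured before the fresh state arrives. A successful learner must then distinguish one of the two training states from a third Haar-random state, using only classical communication between training and prediction. This requires $\Omega(2^{n/2})$ copies in total [21].

## VI. Conclusions

A swap-test neuron can be trained from the fourth root of the number of copies needed to evaluate it, and from no fewer. A hidden layer squares this threshold. In both cases we found the trade-off between copies and examples, up to constants in the exponent and polynomial factors. The numbers of examples are independent of the number of qubits, even for entangled weights. The trade-off is steep, so large savings in copies require very many examples.

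Three limitations remain. We have not optimized the dependence on $p$. Our network learner is not efficient in $1/\gamma$. For networks in the circuit model, we know the threshold but not the optimal number of examples above it.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) Define $\hat P$ by the polynomial identity
$$H(u,v):=(u+v)^kP\Big(\frac{u-v}{u+v}\Big)=\sum_{j=0}^k\binom kj\hat P(j)\,u^jv^{k-j}.$$
Setting $u,v=(1\pm a)/2$ shows that $\hat P(j)$ is unbiased, where $j$ is the number of positive outcomes.

To bound it, fix $j$ and put
$$\lambda=j/k,\qquad u=\lambda e^{i\varphi},\qquad v=1-\lambda,\qquad s=2\sqrt{\lambda(1-\lambda)}\,|\sin(\varphi/2)|.$$
For $z=(u-v)/(u+v)$ we have $z\pm\sqrt{z^2-1}=(\sqrt u\pm i\sqrt v)^2/(u+v)$. The numerators have absolute values $1+s$ and $1-s$, and $|u+v|^2=1-s^2$. By Eq. (1),
$$|H|\le(1-s^2)^{(k-K)/2}(1+s)^K\le e^{Ks-ks^2/4}\le e^{K^2/k}.$$
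The $j$-th Fourier coefficient of $H$ in $\varphi$ is $\binom kj\lambda^j(1-\lambda)^{k-j}\hat P(j)$. The binomial probability here is at its mode, so it is at least $1/(k+1)$.

(b) Dilate $A$ to a reflection $Z$. Then $\langle\psi|Z|\psi\rangle=a$ for a state $\psi$ prepared by one call. As in Ref. [4], the operator $W=(2|\psi\rangle\langle\psi|-I)Z$ rotates the span of $\psi$ and $Z\psi$, and $\langle\psi|W^j|\psi\rangle=T_j(a)$. A Hadamard test with $2j+1$ calls thus returns a sign with mean $T_j(a)$.

Write $P=\sum c_jT_j$, so that $\sum|c_j|\le2K+1$. Choose $j$ with probability proportional to $|c_j|$, and multiply the resulting sign by $\mathrm{sign}(c_j)\sum_i|c_i|$. ∎

*Proof of Lemma 2.* Let $C_1$ be a large constant and $C_0=16C_1$. Put
$$R=\max\{\gamma,(C_0L/K)^2/\gamma\}\le1,\qquad j=\big\lceil C_1L/\sqrt{\gamma R}\,\big\rceil .$$
Define
$$z(v)=1+\tfrac12(\gamma-v)(v+R),\qquad F(z)=\frac{1-T_j(z)}{j^2(1-z)},\qquad \ell_0(u)=\int_u^1(v-u)F(z(v))^4\,dv.$$
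The polynomial $\ell_0$ has degree at most $8j\le K$. On $[-1,1]$ it is nonnegative, nonincreasing and convex, and $\ell_0(1)=0$.

On the same interval, $0\le z(v)\le1+R^2/2\le\cosh R$. For $z\in[-1,1]$, the Fejér kernel $F$ obeys
$$0\le F(z)\le\min\Big\{1,\frac2{j^2(1-z)}\Big\}.$$
For $z=\cosh\psi$ with $\psi\ge0$, we have $\sqrt F=j^{-1}\sum_{i=0}^{j-1}e^{(j-1-2i)\psi/2}$. Keeping only the terms with $i\le(j-1)/4$ for the lower bound, we get
$$4^{-8}e^{2(j-1)\psi}\le F^4\le e^{4j\psi}.$$

For $v\ge\gamma$, we have $1-z(v)\ge(v-\gamma)R/2$. Since $j^2\ge4/(\gamma R)$, this gives $F\le\min\{1,\gamma/(v-\gamma)\}$, and hence $\ell_0(\gamma)\le\gamma^2$.

For $v\in[\gamma/2,3\gamma/4]$, we have $z(v)\ge1+\gamma R/8$, so $\psi\ge\sqrt{\gamma R/8}$. If $C_1$ is large enough, then
$$\ell_0(\gamma/2)\ge\frac{\gamma^2}{32}\,4^{-8}e^{2(j-1)\sqrt{\gamma R/8}}\ge\frac{5\gamma^2}\epsilon .$$

Finally, $|\ell_0'|\le2e^{4jR}$ on $[-1,1]$, and $4jR\le8C_1\max\{L,C_0L^2/(K\gamma)\}$. Take $\ell=\ell_0/\ell_0(\gamma/2)$. ∎

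## Appendix B: Proof of Lemma 3

We use three known results.

1. For $|t|\ge1$, a controlled $e^{it\rho}$ can be simulated within diamond distance $\delta'$ from $O(t^2/\delta')$ copies of $\rho$. For $|t|\le1$, $O(1/\delta')$ copies suffice. Each copy costs a number of gates linear in its number of qubits [15, 22].

2. There is a channel taking $M$ copies of any state of rank at most $r_0$ to $M$ copies of one uniformly random purification with reference space $\mathbb C^{r_0}$. In dimension $D$, it can be implemented within $\delta'$ by $\mathrm{poly}(M,\log D,\log(1/\delta'))$ gates [16].

3. Let $\Pi',\Pi$ be projectors, with singular value decomposition $\Pi'\Pi=\sum s_i|b_i\rangle\langle a_i|$. Some product $V_0$ of $O(s^{-1}\log(1/\zeta))$ rotations $e^{i\varphi\Pi}$ and $e^{i\varphi\Pi'}$, with angles depending only on $s$ and $\zeta$, satisfies $\Pi'V_0\Pi=\sum h_i|b_i\rangle\langle a_i|$. Here $|h_i|\le1$, and $|h_i-1|\le\zeta$ whenever $s_i\ge s$ [23].

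*Filtering.* Apply phase estimation for $e^{i\rho}$ to a copy of $\rho$. Keep the copy if the estimated eigenvalue is at least $3\zeta^2/4$. Otherwise replace it by a fixed state $\bot$ orthogonal to the input space. Using $\mathrm{poly}(1/\zeta\delta')$ copies, this produces, within $\delta'$, a state
$$\sigma=g(\rho)\rho\ \oplus\ \beta|\bot\rangle\langle\bot| .$$
Here $0\le g\le1$, with $g=1$ on $[\zeta^2,1]$ and $g=0$ on $[0,\zeta^2/2]$. The rank of $\sigma$ is at most $2\zeta^{-2}+1$. Let $r_0$ be the least power of two at least this large, and pad the input space if necessary.

*Purification.* Result 2 turns $\sigma^{\otimes M}$ into $M$ copies of a random vector
$$|\Phi\rangle_{12}=\sum_i\sqrt{\sigma_i}\,|v_i\rangle_1|u_i\rangle_2 .$$
We choose the $v_i$ to be $\bot$ or eigenvectors of $\rho$. These copies of $\Phi$ form the memory.

*The channel.* Let $|\Omega\rangle_{23}$ be the standard maximally entangled state on $\mathbb C^{r_0}\otimes\mathbb C^{r_0}$. Put $\Pi=|\Omega\rangle\langle\Omega|_{23}$ and $\Pi'=|\Phi\rangle\langle\Phi|_{12}$. Then
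$$\Pi'\Pi=\sum_i\sqrt{\sigma_i/r_0}\ |\Phi\rangle_{12}|\bar u_i\rangle_3\,\langle v_i|_1\langle\Omega|_{23},$$
where the bar denotes complex conjugation. Take $V_0$ from result 3 with $s=\zeta/\sqrt{r_0}$.

The unitary $V$ receives the input in register 1. It prepares $\Omega$, applies $V_0$, and flips a flag qubit on the range of $\Pi'$. The channel $\mathcal E$ keeps register 3 and the flag, so $r=2r_0$. The block of $\mathcal E(x)$ with flag 1 is $JxJ^\dagger$, where $J=\sum h_i|\bar u_i\rangle\langle v_i|$.

*Property (i).* Let $P$ project onto the eigenvectors of $\rho$ with eigenvalue at least $\zeta^2$. On their span, $\sigma$ and $\rho$ agree, so $|h_i-1|\le\zeta$ there. Put
$$\tilde w=\sum_{v_i\in\mathrm{ran}P}\langle v_i|w\rangle\,|\bar u_i\rangle|1\rangle .$$
Then $\langle\tilde w|\mathcal E(x)|\tilde w\rangle=\langle w'|x|w'\rangle$ for a vector $w'$ with $\|w'\|\le1$ and $\|w'-Pw\|\le\zeta$. Also $\|\sqrt\rho\,(I-P)w\|\le\zeta$. By Cauchy–Schwarz,
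$$\mathbb E\big|\langle w'|x|w'\rangle-\langle w|x|w\rangle\big|\le2\,\mathbb E\|\sqrt x\,(w-w')\|\le2\|\sqrt\rho\,(w-w')\|\le4\zeta .$$

*Property (ii).* Each controlled $V^{\pm1}$ consists of known gates and $\mathrm{poly}(1/\zeta)$ controlled rotations $e^{i\varphi|\Phi\rangle\langle\Phi|}$. By result 1, $M=\mathrm{poly}(Q/\zeta\delta)$ copies of $\Phi$ simulate all these rotations with total error $\delta/3$. Now take $\delta'=\delta/(3M)$ in the filtering and purification steps. ∎

## Appendix C: The lower bounds in Theorems 1 and 2

**Lemma 4.** Let $s,R>0$ and let $j\ge1$ be an integer. There are finitely supported probability measures $\mu$ on $\{0\}\cup[s,s+R]$ and $\mu'$ on $[s,s+R]$ whose moments agree up to order $j$, with $\mu(\{0\})\ge e^{-2j\sqrt{s/R}}$.

*Proof.* Let $t_0,\dots,t_j$ be the extremal points of $T_j$, mapped affinely to $[s,s+R]$. Lagrange interpolation gives $P(0)=\sum\lambda_iP(t_i)$ whenever $\deg P\le j$. The signs of the $\lambda_i$ alternate, so
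$$S:=\sum|\lambda_i|=T_j(1+2s/R)\le e^{2j\sqrt{s/R}}.$$
The positive and negative parts of $\delta_0-\sum\lambda_i\delta_{t_i}$ each have mass $(1+S)/2$. Normalize them. The atom at 0 becomes $2/(1+S)\ge1/S$. ∎

*Two distributions.* Suppose $\mu,\mu'$ are supported in $[-h,h]\subset[-1,1]$, have equal moments up to order $j$, and satisfy $\mu(\{0\})\ge\sqrt\epsilon$. Draw $y$ uniformly. Under $\mathcal D$, draw $t$ from $\mu$ if $y=+1$ and from $\mu'$ if $y=-1$. Under $\mathcal D'$, exchange the two measures.

The state is $\bigotimes_iR_Y(\theta_i)|0\rangle$, padded with qubits $|0\rangle$. Its circuit is $\bigotimes_ie^{i\theta_i/2}R_Y(\theta_i)$. The angles $\theta_i\in[-\pi,\pi]$ have independent uniform signs, and their cosines are
$$\cos\theta_1=yt\quad\text{(neuron)},\qquad(\cos\theta_1,\cos\theta_2)=(t,yt)\quad\text{(network)}.$$

At $t=0$, the law of the state does not depend on $y$. Let $\beta$ and $\beta'$ be the probabilities of predicting $+1$ on such a state after training on $\mathcal D$ and $\mathcal D'$. The two risks are at least $\frac12\sqrt\epsilon\,(1-\beta)$ and $\frac12\sqrt\epsilon\,\beta'$. Since $\epsilon\le1/64$, a successful learner has
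$$\beta-\beta'\ge1/2.\tag{C1}$$
In particular $N\ge1$.

*The effect of one example.* Replace $\mathcal D$ by $\mathcal D'$ one example at a time. For the example being replaced, fix $y$ and $t$, and average over everything else. Call the probability of predicting $+1$ $P(t)$.

In either model, this probability is a trigonometric polynomial of degree at most $2k$ in each angle before averaging. Averaging over the signs makes it a polynomial in the cosines. Hence $\deg P\le4k$, and $0\le P\le1$ on $[-1,1]$.

For complex $\theta$ we have $\sinh|\mathrm{Im}\,\theta|\le|\cos\theta|$. Equation (1) therefore gives $|P(t)|\le e^{4k|t|}$ for all complex $t$.

The copy model gives a second bound. There $P$ is an average of terms $\mathrm{tr}(Ox^{\otimes k})$ with $0\le O\le I$. The analytic continuation of a one-qubit factor of $x$ is $vv^{\mathsf T}$, where $v=(\cos\frac\theta2,\sin\frac\theta2)^{\mathsf T}$. Its trace norm is $\cosh\mathrm{Im}\,\theta\le\sqrt{1+|t|^2}$. Hence $|P(t)|\le e^{k|t|^2}$.

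If $j\ge4k$, then $\int P\,d\mu=\int P\,d\mu'$. This gives $\beta=\beta'$ for every $N$, contradicting (C1). So
$$j\ge4k\ \Longrightarrow\ N^*=\infty.\tag{C2}$$

In general, put $\Gamma=16kh^2$ for copies and $\Gamma=16kh$ for circuits. Cauchy's estimate on $|t|=4h$ bounds the Taylor remainder of $P$ after order $j$ by $e^\Gamma4^{-j}/3$ on $[-h,h]$. If $\Gamma\le j/2$, each replacement therefore changes the probability by at most $2^{-j}$. By (C1),
$$\Gamma\le j/2\ \Longrightarrow\ N^*\ge2^{j-1}.\tag{C3}$$

*The neuron.* Use Lemma 4 with $s=4\gamma$ and $R=16j^2s/L^2$. The atom is at least $e^{-L/2}=\sqrt\epsilon$, and
$$h=4\gamma+64j^2\gamma/L^2.$$
The weight $w=|0\rangle$ realizes $\mathcal D$ and $\mathcal D'$ with margin $\gamma$, using $\tau=\frac12-\gamma$ and $\tau=\frac12+\gamma$ respectively. For $k\le L/(50\sqrt\gamma)$, the choice $j=4k$ has $h\le1$. Then (C2) proves Theorem 1(a).

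For part (b), let $\kappa$ be a small absolute constant. If $\Lambda<L/\kappa$, the claim follows from $N^*\ge1$. Otherwise take $j=\lceil\kappa\Lambda\rceil$. Then $L\le j\le2\kappa\Lambda$, so
$$h\le272\,\kappa^2\Lambda^2\gamma/L^2.$$
Since $k\ge L/\sqrt\gamma$, we have $\Lambda\le L/\sqrt\gamma$, and so $h\le1$. Substituting the definition of $\Lambda$ gives $\Gamma\le C\kappa^4\Lambda$ for copies and $\Gamma\le C\kappa^2\Lambda$ for circuits. Both are at most $j/2$ for small $\kappa$, so (C3) applies.

*The network.* Put $s=8\gamma$ and $R=4js/L$. Apply Lemma 4 to the variable $t^2$ with parameters $s^2,R^2$, and give $t$ a uniform sign. The moments agree up to order $2j+1$, and the atom is at least $\sqrt\epsilon$. All other points have $s\le|t|\le h$, where
$$h=8\gamma+32j\gamma/L.$$

The distributions $\mathcal D$ and $\mathcal D'$ are labelled by checkerboards centred at $(s/2,s/2)$ and $(s/2,-s/2)$ respectively. Oppositely labelled points differ by at least $s$ in one cosine. In terms of the overlaps with $|00\rangle,|01\rangle,|10\rangle$,
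$$\cos\theta_1=2(a_{00}+a_{01})-1,\qquad\cos\theta_2=2(a_{00}+a_{10})-1.$$
The overlap vectors of the two classes are thus at distance at least $s/4=2\gamma$.

For $k\le L/(256\gamma)$, the choice $j=4k$ has $h\le1$, and (C2) proves Theorem 2(a). For part (b) we may again assume $\Lambda'\ge L/\kappa$, and we take $j=\lceil\kappa\Lambda'\rceil$. Then $h\le80\kappa\Lambda'\gamma/L$, which is at most 1 because $k\ge L/\gamma$. Also $\Gamma\le C\kappa^2\Lambda'\le j/2$, so (C3) applies. ∎

## Appendix D: The upper bound in Theorem 2 and the proof of Theorem 3

*Upper bound in Theorem 2.* Put $\eta=\epsilon/13$. As before, we may assume $k\le C_pL/\gamma^2$.

We first approximate the classifier. Let $G(a)=1$ if $a$ is at distance less than $\gamma$ from $S_+$, and $G(a)=-1$ otherwise. Write $a_i=(1+\cos\varphi_i)/2$. Convolve $G$ in each $\varphi_i$ with the probability density proportional to
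$$\Big(\frac{\sin(j\varphi/2)}{j\sin(\varphi/2)}\Big)^{2m},\qquad j=\lceil10/\gamma\rceil .$$
The ratio in parentheses is at least $0.9$ for $|\varphi|\le1/j$. Its absolute value is at most $\pi/(j|\varphi|)$ on $[-\pi,\pi]$. The mass outside $[-\gamma,\gamma]$ is therefore at most $11\cdot8^{-m}$, which is at most $\eta/(2p)$ for some $m=O(\log(p/\eta))$.

The convolution is a polynomial $P$ in $a$, of degree at most $K=O(\gamma^{-1}\log(p/\eta))$ in each variable. It satisfies $|P|\le1$ on $[0,1]^p$ and $yP\ge1-\eta$ on $S_y$.

Let $\mathcal P$ be the set of all polynomials of these degrees bounded by 1 on the cube. By Markov's inequality, their partial derivatives are bounded by $2K^2$. Their coefficients in the basis $\prod_iT_{j_i}(2a_i-1)$ have absolute sum at most $(2K+1)^p$.

Apply Lemma 3 with $\zeta=\eta/(6pK^2)$ and $\delta=\eta$. Take a $\zeta$-net of the unit ball of $\mathbb C^r$, of size at most $(3/\zeta)^{2r}$. For a $p$-tuple of net vectors, let $\tilde a$ be the vector of their overlaps with $\mathcal E(x)$. Some tuple satisfies $\mathbb E|\tilde a_i-a_i|\le6\zeta$ for all $i$, and therefore $\mathbb E[yP(\tilde a)]\ge1-3\eta$.

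Divide the copies of each example into $p$ groups of $k'=\lfloor k/p\rfloor\ge2K$. For each tuple and all $j_i\le K$, Lemma 1(a) expresses
$$\mathbb E\Big[y\prod_iT_{j_i}(2\tilde a_i-1)\Big]$$
as the expectation of an observable in the compressed version of $\Sigma$. Its norm is at most
$$\big[(k+1)e^{K^2/k'}\big]^p\le(\gamma\epsilon)^{-C_p}e^{C_p\Lambda'}.$$
The logarithms of the dimension and of the number of observables are at most $(\gamma\epsilon)^{-C_p}$. After enlarging $C_p$, shadow tomography estimates all these expectations within $\eta/(2K+1)^p$ from the claimed number of examples. It fails with probability at most $\eta$. The first batch needed for Lemma 3 obeys a bound of the same form.

Choose the tuple and the polynomial $\hat P\in\mathcal P$ with the largest estimated correlation. Its true correlation is at least $1-5\eta$. Since $1-y\hat P\ge0$, we have $y\hat P(\tilde a)\ge1/2$ except with probability $10\eta$.

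On the fresh state, estimate every $\tilde a_i$ within $1/(8pK^2)$, with total failure probability $\eta$. Return the sign of $\hat P$ at these estimates. Including the simulation error, the risk is at most $13\eta$. Only the compression acts on $n$ qubits, which gives the gate bound. ∎

*Proof of Theorem 3.* For each $f$, take an optimal observable $O_f$. Shadow tomography of $\Sigma$ estimates all the numbers $\mathbb E[y\,\mathrm{tr}(O_fx^{\otimes k})]$ within $\eta/2$, with failure probability $\eta/2$. Choose the $f$ with the largest estimate. The risk of $f$ is $(1-\mathbb E[yf])/2$, so the excess risk is at most $e_k(b)+\eta$.

For the converse, we may assume $e_k(b)>0$. Let $f$ attain $e_k(b)$. By the minimax theorem, there is a signed measure $\nu$ of total variation 1 with
$$\int f\,d\nu-b\,\Big\|\int x^{\otimes k}d\nu\Big\|_1=e_k(b).$$
Thus $\int f\,d\nu\ge e_k(b)$, and the trace norm is at most $1/b$.

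Let $\mathcal D_\pm$ draw $x$ from $|\nu|$ and label it by $\pm\mathrm{sign}\,\nu(x)$. The function $\pm f$ has correlation at least $e_k(b)$ under $\mathcal D_\pm$. The two states (2) are at trace distance at most $1/b$. Hence the learner's mean predictions $h_\pm(x)$ differ by at most $2N/b$ at every $x$.

The learner's two correlations are $\int h_+d\nu$ and $-\int h_-d\nu$. Their sum is at most $2N/b$, so one of them is at most $N/b$. On that distribution the excess risk is at least $\frac12(e_k(b)-N/b)$. ∎

## References

[1] F. Rosenblatt, Psychol. Rev. **65**, 386 (1958).

[2] Y. Freund and R. E. Schapire, Mach. Learn. **37**, 277 (1999).

[3] M. Schuld, I. Sinayskiy, and F. Petruccione, Quantum Inf. Process. **13**, 2567 (2014).

[4] J. Zhao, Y.-H. Zhang, C.-P. Shao, Y.-C. Wu, G.-C. Guo, and G.-P. Guo, *Building quantum neural networks based on swap test*, arXiv:1904.12697.

[5] C. Shao, *A quantum model for multilayer perceptron*, arXiv:1808.10561.

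[6] V. Havlíček *et al.*, Nature **567**, 209 (2019).

[7] L. Banchi, J. L. Pereira, S. T. Jose, and O. Simeone, *Statistical complexity of quantum learning*, arXiv:2309.11617.

[8] J. Pérez-Guijarro, *Analysis of the sample complexity for PAC-learning functions defined over quantum states*, arXiv:2607.07572.

[9] S. Ben-David and E. Dichterman, J. Comput. Syst. Sci. **56**, 277 (1998).

[10] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir, IEEE Trans. Inf. Theory **57**, 7907 (2011).

[11] A. R. Klivans and R. A. Servedio, J. Comput. Syst. Sci. **74**, 35 (2008).

[12] Y. Wu and P. Yang, Ann. Statist. **47**, 857 (2019).

[13] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, J. ACM **48**, 778 (2001).

[14] Y. Polyanskiy, A. T. Suresh, and Y. Wu, *Sample complexity of population recovery*, COLT (2017); A. De, R. O'Donnell, and R. A. Servedio, *Sharp bounds for population recovery*, Theory Comput. **16** (2020).

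[15] S. Lloyd, M. Mohseni, and P. Rebentrost, Nat. Phys. **10**, 631 (2014).

[16] E. Tang, J. Wright, and M. Zhandry, *Conjugate queries can help*, arXiv:2510.07622; A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, *Mixed state tomography reduces to pure state tomography*, arXiv:2511.15806.

[17] R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade, *Maximum likelihood estimation for learning populations of parameters*, ICML (2019).

[18] S. Aaronson, *Shadow tomography of quantum states*, STOC (2018).

[19] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer, *Approximate resilience, monotonicity, and the complexity of agnostic learning*, SODA (2015).

[20] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, SIAM J. Optim. **19**, 1574 (2009).

[21] A. Anshu, Z. Landau, and Y. Liu, *Distributed quantum inner product estimation*, STOC (2022).

[22] S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols, and T. J. Yoder, npj Quantum Inf. **3**, 13 (2017).

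[23] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, *Quantum singular value transformation and beyond*, STOC (2019), arXiv:1806.01838.
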